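# Modulated Bernstein-Fourier Approximants for Long-Horizon Optimal Trajectories with Unknown, Time-Varying Period

Claude

*Autonomous unpublished manuscript*

## Abstract

Long missions often settle into a repetitive motion whose period is unknown and drifts over time, and direct methods usually spend new decision variables on every cycle. This paper shows that this expense can be avoided. We consider optimal control problems on $[0,T]$ without path constraints, with analytic data depending on the slow time $t/T$. We assume a regular Hamiltonian, quadratic strict dissipativity of each frozen problem with respect to a controllable periodic orbit, reachability of these orbits, and optimal solutions bounded uniformly in $T$. For large $T$, we prove that the globally optimal state, control, and costate equal an analytic function of one fast phase and the slow time, up to an error $C(e^{-\mu t}+e^{-\mu(T-t)})$. A modulated Bernstein-Fourier approximant therefore attains accuracy $\delta$ with $O(L\min\{T,L\}+\log T)$ coefficients, where $L=\log(1/\delta)$. We then construct a nonlinear program with $O(\log^2(T/\delta))$ variables and $O(\log^6(T/\delta))$ constraints whose global minimizers lie within $\delta$ of admissible, $\delta$-optimal trajectories. Two lower bounds complete the analysis. When the period varies, every sum of a polynomial and sinusoids needs at least $cT$ terms to reach a fixed small error, even with freely chosen frequencies. For an explicit family of problems, every parameterization depending continuously on the data needs at least $c(L\min\{T,L\}+\log T)$ parameters.

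## I. Introduction

Autonomous vehicles that loiter, survey, or harvest energy repeat nearly the same maneuver many times. The maneuver and its period are part of the solution of an optimal control problem, and both change as the wind, the vehicle mass, or the task changes. Direct methods replace this problem by a nonlinear program (NLP), using for instance Bernstein [2] or pseudospectral [3] approximants. A polynomial or piecewise polynomial approximant must resolve every cycle, so the NLP grows at least linearly with the horizon.

Mudrik, Kragelund, and Kaminer [1] proposed to exploit periodicity by adding a Fourier series to a Bernstein polynomial. Fourier approximants with endpoint corrections were developed further in [4]. In both works the frequencies are harmonics of the horizon. The consistency theorem of [1] postulates convergence of the discrete solutions, and that paper leaves unknown and time-varying periods, together with the dependence on the horizon, to future work. Resolving these issues requires knowing the actual form of a long optimal trajectory.

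Turnpike theory addresses this question. Exponential estimates are known near an optimal steady state [5, 6], and near a periodic orbit in linear-quadratic problems whose data prescribe the period [7, 8]. Dissipativity with respect to periodic orbits is studied in [9]. An orbit that selects its own period has a neutral phase direction, and neutral directions generally slow the convergence to an algebraic rate. This is seen in the linear turnpike theorem [10] and in the $1/t$ rate for autonomous Tonelli problems with hyperbolic periodic orbits [11]. On the computational side, averaging justifies reduced problems in the limit of many cycles [12, 13], and envelope following shrinks the NLP by simulating only some of the cycles [14]. We are not aware of a result that approximates the global optimum of such a nonlinear problem to arbitrary accuracy with an NLP of size sublinear in the number of cycles.

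This paper makes three contributions, under the analyticity, regularity, dissipativity, controllability, and boundedness assumptions of Sec. IV and for large horizons. First, we prove an exponential turnpike theorem for periodic orbits of unknown, slowly varying shape and period. The turnpike is a Fourier series in a nonlinear phase, with slowly varying amplitudes. Next, we derive a transcription whose size is polylogarithmic in the horizon and the inverse accuracy. Its consistency is proved with an exponential rate, without postulating convergence, and it needs no knowledge of the orbit. Finally, we prove lower bounds. They show that freeing the frequencies of an additive approximant cannot handle a varying period, and that the order of our coefficient count is necessary for continuous parameterizations of an explicit family of problems.

Several ingredients have classical origins. The two-scale ansatz goes back to Kuzmak [15] and is used in circuit simulation [16]. Exponentially accurate averaging is due to Neishtadt [17], and obtaining exponential estimates by a Galerkin truncation is in the spirit of Matthies [18]. We use the unfolding parameter of [19], normal hyperbolicity as in [20], and Levin's device for oscillatory integrals [21]. Spreading a phase mismatch over a long interval is familiar from weak KAM theory.

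Section II collects background, and Sec. III introduces the approximants. Section IV states the control problem and the turnpike theorem. Section V gives the transcription, and Sec. VI gives the lower bounds and an example. Conclusions follow, and the longer proofs are in the appendices.

## II. Mathematical Background

We write $\mathbb T=\mathbb R/2\pi\mathbb Z$, and $\langle g\rangle$ is the mean of $g$ over $\theta\in\mathbb T$. Variables in subscripts denote partial derivatives. Throughout, $\varepsilon=1/T$ and $s=t/T$. The positive constants $C,c$ may change from line to line. They do not depend on $T$, $t$, the approximation orders, or the accuracy.

### A. Approximation of Analytic Functions

Let $b_{j,n}$ be the Bernstein basis on $[0,1]$, and set
$$\mathcal W_n=\operatorname{span}\{b_{j,n}(s)\cos k\theta,\ b_{j,n}(s)\sin k\theta:\ 0\le j,k\le n\}.$$
Under the substitution $s=(1+\cos\varphi)/2$, this space consists of the trigonometric polynomials of degree at most $n$ in each of $\theta,\varphi$ that are even in $\varphi$.

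Let $\mathcal B_\rho$ be the space of functions of $(\theta,s)$ that are continuous on the set $|\operatorname{Im}\theta|,|\operatorname{Im}\varphi|\le\rho$, holomorphic inside it, $2\pi$-periodic in $\theta$, and real at real points. Its supremum norm is $\|\cdot\|_\rho$. Vector-valued functions are treated componentwise.

**Lemma II.1 (Truncation).** Let $g\in\mathcal B_\rho$ with $0<\rho\le1$. Some $g_n\in\mathcal W_n$ satisfies $\|g-g_n\|\le C\rho^{-2}e^{-\rho n}\|g\|_\rho$ on $\mathbb T\times[0,1]$, with $C$ independent of $\rho$. For fixed $\rho$, the first derivatives of $g-g_n$ are at most $Ce^{-\rho n/2}\|g\|_\rho$.

A function that is holomorphic and bounded in a neighborhood of fixed width of an interval of length $\tau\ge1$ has polynomial approximants of degree $n$ with error at most $C\tau e^{-cn/\tau}$.

*Proof.* The coefficient of $e^{i(k\theta+j\varphi)}$ is at most $e^{-\rho(|j|+|k|)}\|g\|_\rho$. Truncate the series and sum the tail. For the last statement, rescale the interval and use the series in $\varphi$ alone, with $\rho=c/\tau$. ∎

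Let $V_K$ be the de la Vallée Poussin mean in $\varphi$. It preserves the modes $|j|\le K$, removes the modes $|j|\ge2K$, and is a convolution with a kernel of $L^1$ norm at most 3 [22].

**Lemma II.2 (Smoothed Derivative).** For fixed $\rho$,
$$\|\partial_sV_Kg\|_\rho\le CK\|g\|_\rho,\qquad \|\partial_sV_Kg\|_\rho\le C\|g\|_{2\rho},\qquad \sup_{\mathbb T\times[0,1]}\|\partial_s(g-V_Kg)\|\le Ce^{-\rho K/2}\|g\|_\rho .$$

*Proof.* On the lines $|\operatorname{Im}\varphi|=\rho$, Bernstein's inequality gives $\|\partial_\varphi V_Kg\|\le6K\|g\|_\rho$. There $\partial_s=-2\partial_\varphi/\sin\varphi$ and $|\sin\varphi|\ge\sinh\rho$, so the maximum principle gives the first bound. The second is Cauchy's estimate. The third follows from the decay of the coefficients and $|\partial_s\cos j\varphi|\le2j^2$. ∎

### B. Equidistant Sampling

**Lemma II.3.** Let $p\in\mathcal W_N$. Take a tensor grid with at least $2\pi N$ equidistant phases and at least $2N^2+1$ equidistant nodes of $[0,1]$, including the endpoints. Then $\sup_{\mathbb T\times[0,1]}\|p\|$ is at most four times the maximum of $\|p\|$ on the grid.

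*Proof.* Move from a maximum point to the nearest node, one variable at a time. By the inequalities of Bernstein and Markov [22], each move loses at most a factor of two. ∎

## III. Modulated Bernstein-Fourier Basis for Approximation Theory

### A. Foundations of the Modulated Basis

We multiply the two bases instead of adding them, and we let the phase be unknown. Fix $\tau\le T/2$. On each of the *end arcs* $[0,\tau]$ and $[T-\tau,T]$, a *modulated approximant* is a Bernstein polynomial of degree $n_E$. On the *cruise arc* $[\tau,T-\tau]$, which is absent if $\tau=T/2$, it has the form
$$Z(\vartheta(t),t/T),\qquad \vartheta(t)=\theta_0+\int_0^t\omega(t'/T)\,dt'. \tag{1}$$
Here $Z\in\mathcal W_n$, and $\omega$ is a Bernstein polynomial of degree $n_\omega$. The number of coefficients is $O(n_E+n^2+n_\omega)$.

### B. Mathematical Properties and Convergence

Write $\Theta_\mu(t)=e^{-\mu t}+e^{-\mu(T-t)}$.

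**Lemma III.1.** Let $T\ge2$, and let $z$ be holomorphic and bounded by $C$ in the $\rho$-neighborhood of $[0,T]$. Suppose that $\|z(t)-Z(\vartheta(t),t/T)\|\le C\Theta_\mu(t)$ on $[0,T]$, where $\vartheta$ is as in Eq. (1) and $\|Z\|_\rho,\|\omega\|_\rho\le C$. Let $0<\delta\le1/e$ and $L=\log(1/\delta)$. Then some modulated approximant with $O(L\min\{T,L\}+\log T)$ coefficients is within $\delta$ of $z$ on $[0,T]$.

*Proof.* Take $\tau=\min\{C_1L,T/2\}$, with $C_1\geq 1$ so large that $C\Theta_\mu\le\delta/2$ on the cruise arc. Take
$$n=\lceil C_2L\rceil,\qquad n_\omega=\lceil C_2(L+\log T)\rceil,\qquad n_E=\lceil C_2\tau L\rceil .$$
By Lemma II.1, the error on the end arcs is at most $C\tau e^{-cn_E/\tau}$. Truncating $Z$ and $\omega$ costs at most $C(e^{-cn}+Te^{-cn_\omega})$. Both errors are below $\delta/2$ for large $C_2$. The cruise arc is present only if $T>2C_1L$, which gives the stated count. ∎

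## IV. Optimal Motion Planning Problem

### A. Problem Formulation

**Problem 1 (Problem $P_T$).** Find a Lipschitz state $x:[0,T]\to\mathbb R^{m_x}$ and a bounded measurable control $u:[0,T]\to\mathbb R^{m_u}$ that minimize
$$J(x,u)=E(x(0),x(T))+\int_0^TF(x,u,t/T)\,dt$$
subject to $\dot x=f(x,u,t/T)$ and $(x(0),x(T))\in\mathcal X$, where $\mathcal X$ is a given closed set.

Pairs satisfying the constraints are *admissible*, and $J_T^*$ is the optimal value. Holding $s$ fixed in $f$ and $F$ gives the *frozen problem*. Autonomous problems, whose period is constant but unknown, are a special case.

**Assumption 1.** The functions $f$ and $F$ are real analytic on a neighborhood of $\mathbb R^{m_x}\times\mathbb R^{m_u}\times[0,1]$, and $E$ is continuous. For each $(x,\lambda,s)$, the function $u\mapsto F+\lambda^\top f$ has a unique minimizer $\kappa(x,\lambda,s)$, and $\kappa$ is real analytic.

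The condition on $\kappa$ holds, for example, if $f$ is affine in $u$ and $F_{uu}$ is uniformly positive definite. We write $z=(x,\lambda)$ and $H(z,s)=\min_u(F+\lambda^\top f)$. The extremal equations of Pontryagin's Maximum Principle (PMP) are then
$$\dot z=\mathsf J\nabla H(z,t/T),\qquad u=\kappa(z,t/T),\qquad \mathsf J=\begin{bmatrix}0&I\\-I&0\end{bmatrix}, \tag{2}$$
where $\nabla$ acts on $z$.

**Assumption 2.** There are real analytic functions $X^0(\theta,s)$, $U^0(\theta,s)$, and $\omega^0(s)>0$ on $\mathbb T\times[0,1]$ such that each $X^0(\cdot,s)$ is an embedding and $\omega^0X^0_\theta=f(X^0,U^0,s)$. Let $\Gamma_s$ be the *cycle* traced by $(X^0,U^0)(\cdot,s)$, and put $d=\min\{1,\operatorname{dist}((x,u),\Gamma_s)\}$. There are a $C^3$ storage function $S(x,s)$ and a continuous function $\bar F(s)$ such that
$$\tilde F:=F-\bar F+S_xf\ \ge\ c\,d^2\quad\text{everywhere},\qquad \tilde F=0\ \text{ on }\Gamma_s .$$

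**Assumption 3.** The linearization of the frozen dynamics along each cycle is controllable. For some $(x_0,x_1)\in\mathcal X$, the dynamics frozen at $s=0$ can steer $x_0$ to $X^0(\mathbb T,0)$, and the dynamics frozen at $s=1$ can steer a point of $X^0(\mathbb T,1)$ to $x_1$.

**Assumption 4.** There is an $R$ such that, for all large $T$, Problem $P_T$ has an optimal solution with $\|x\|,\|u\|\le R$.

We enlarge $R$ so that it also bounds the cycles, and $(x_T,u_T)$ denotes any such solution. Assumptions 2–4 are periodic counterparts of the dissipativity, controllability, and boundedness hypotheses used for steady turnpikes in [10]. Uniqueness, normality, boundedness of the costate, and hyperbolicity are not assumed.

### B. Analysis

Put $\Lambda^0=S_x(X^0,s)^\top$ and $Z^0=(X^0,\Lambda^0)$.

**Theorem IV.1 (Modulated Turnpike).** Under Assumptions 1–4, there are $C,\mu,\rho,T_1>0$ with the following property. For $T\ge T_1$, the solution $(x_T,u_T)$ is a normal extremal with a costate $\lambda_T$. There are $X,U,\Lambda\in\mathcal B_\rho$, a frequency $\omega(s)\in\mathcal B_\rho$, and a phase $\theta_0$ such that
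$$\|(X,U,\Lambda,\omega)-(X^0,U^0,\Lambda^0,\omega^0)\|_\rho\le C/T \tag{3}$$
and, with $\vartheta$ as in Eq. (1),
$$\big\|(x_T,u_T,\lambda_T)(t)-(X,U,\Lambda)(\vartheta(t),t/T)\big\|\le C\big(e^{-\mu t}+e^{-\mu(T-t)}\big),\qquad 0\le t\le T. \tag{4}$$

Appendix C contains the proof, which rests on Appendices A and B.

**Remark 1.** Equation (4) has no term of order $1/T$, although the data drift at that rate. All algebraic corrections are absorbed into functions whose domain of analyticity does not shrink as $T$ grows. The frequency correction allowed by Eq. (3) can accumulate to a phase shift of order one. For this reason the frequency is a decision variable below.

**Corollary IV.2.** Under Assumptions 1–4, let $T\ge T_1$, $0<\delta\le1/e$, and $L=\log(1/\delta)$. Some modulated approximant with at most
$$C\big(L\min\{T,L\}+\log T\big) \tag{5}$$
coefficients is uniformly within $\delta$ of $(x_T,u_T,\lambda_T)$.

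*Proof.* The extremal is a uniformly bounded solution of the analytic equation (2). It therefore extends holomorphically, with a uniform bound, to a neighborhood of $[0,T]$ of fixed width. Apply Lemma III.1. ∎

## V. Transcription of Polylogarithmic Size

### A. Problem Formulation

Few coefficients do not by themselves give a small NLP, since collocation and quadrature in time would still visit every cycle. We therefore impose the dynamics on the cylinder $\mathbb T\times[0,1]$ and treat the accumulated cost $y$ as an additional state.

Fix an order $n\ge2$ and put $\tau=\min\{n,T/2\}$. On each end arc, $x,u,y$ are Bernstein polynomials of degree $n^2$, with residual
$$\mathcal R_E=(\dot x-f,\ \dot y-F).$$
On the cruise arc, with $\vartheta$ as in Eq. (1),
$$(x,u)=(X,U)(\vartheta(t),t/T),\qquad y=\Psi(\vartheta(t),t/T)+\int_0^t\chi(t'/T)\,dt'.$$
Here $X,U,\Psi\in\mathcal W_n$, and $\omega,\chi$ are Bernstein polynomials of degree $n$. The residual is
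$$\mathcal R_C(\theta,s)=\big(\omega X_\theta+\varepsilon X_s-f(X,U,s),\ \ \omega\Psi_\theta+\varepsilon\Psi_s+\chi-F(X,U,s)\big).$$
Let $\hat J$ be $E(x(0),x(T))$ plus the sum of the increments of $y$ over the arcs. Evaluating $\hat J$ requires no quadrature.

For an integer $\nu$, take $\nu n^6+1$ equidistant nodes on each end arc. On the cylinder, take the tensor grid of $\nu n^2$ equidistant phases and $\nu n^4+1$ equidistant values of $s$.

**Problem 2 (Problem $P_{T,n}$).** Find the coefficients of these approximants, the phase $\theta_0$, and a tolerance $\delta_P\ge0$ that minimize $\hat J+T^2\delta_P$ subject to:

1. $(x(0),x(T))\in\mathcal X$, and $x$ is continuous at the junctions of the arcs.
2. $\|\mathcal R_E\|\le\delta_P$ and $\|x\|,\|u\|\le R+1$ at the nodes of the end arcs.
3. $\|\mathcal R_C\|\le\delta_P$ and $\|X\|,\|U\|\le R+1$ at the nodes of the cylinder, if the cruise arc is present.

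For fixed $\nu$, this NLP has $O(n^2)$ variables and $O(n^6)$ constraints. The cycles, their frequency, and the storage function do not enter its definition. Denote its infimum by $J^*_{T,n}$.

### B. Analysis

**Theorem V.1 (Feasibility and Consistency).** Under Assumptions 1–4, there are $\nu_0,\gamma,C_0,T_1>0$ such that the following holds for $\nu\ge\nu_0$, $T\ge T_1$, and $n\ge C_0\log T$.

(a) Problem $P_{T,n}$ is feasible, and $|J^*_{T,n}-J^*_T|\le e^{-\gamma n}$.

(b) Let $(x,u)$ come from any feasible point whose objective is at most $J^*_{T,n}+\sigma$, where $0\le\sigma\le1/2$. Then some admissible pair $(\tilde x,\tilde u)$ for Problem $P_T$ satisfies
$$\|(\tilde x,\tilde u)-(x,u)\|_{L^\infty(0,T)}\le\sigma+e^{-\gamma n},\qquad J(\tilde x,\tilde u)\le J_T^*+\sigma+e^{-\gamma n}.$$

Appendix D contains the proof. Accuracy $\delta$ is thus reached with $n=O(\log(T/\delta))$.

**Remark 2.** The accuracy refers to the total cost, not the cost per unit time. The estimates cover the whole horizon, and hence every sampling instant of an onboard sensor. The theorem bounds the size of the NLP. The NLP is generally nonconvex, and we make no claim about the time needed to solve it globally.

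## VI. Lower Bounds and an Example

### A. Additive Approximants

An *exponential polynomial of order $N$* is a function $\sum_jp_j(t)e^{\alpha_jt}$, with complex $\alpha_j$ and polynomials $p_j$ satisfying $\sum_j(1+\deg p_j)=N$. The approximant of [1], with Bernstein degree $n_B$ and $n_F$ harmonics, has order at most $n_B+2n_F+1$. This remains true if each harmonic receives its own free frequency.

**Theorem VI.1.** Let Assumptions 1–4 hold, and suppose that $\omega^0$ is not constant. There are $\delta_0,c>0$, an interval $[s_0,s_1]\subset(0,1)$, and a state component such that the following holds for all large $T$. Every exponential polynomial within $\delta_0$ of that component of $x_T$ on $[s_0T,s_1T]$ has order at least $cT$.

Appendix E contains the proof. The bound applies to every problem in the class whose period varies, and it places no restriction on the coefficients. Adding separate end arcs does not avoid it.

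### B. An Explicit Family

**Example 1.** Let $x,u\in\mathbb R^2$ and $x^\perp=(-x_2,x_1)$. Take $\dot x=u$, $x(0)=(1,0)$, $x(T)$ free, $E=0$, and
$$F=\tfrac12\|u-(1+h(x,s))x^\perp\|^2+(\|x\|^2-1)^2 .$$
Here $h$ ranges over the set $\mathcal Y$ of real polynomials with $\|h\|_*\le1/2$, where $\|\cdot\|_*$ is the maximum modulus on the complex polydisc $|x_1|,|x_2|,|s|\le2$.

Assumption 1 holds with $\kappa=(1+h)x^\perp-\lambda$. Assumption 2 holds with $S=0$ and $\bar F=0$. The cycle is the unit circle, traversed with angular speed $1+h$ and reparameterized by a uniformly advancing phase. Assumption 3 holds because the system is fully actuated. The unique optimal solution $(x_h,u_h)$ has zero cost. It stays on the circle and satisfies $u_h=(1+h)x_h^\perp$, so Assumption 4 holds. For $h=s/4$, the solution is a linear chirp, and Theorem VI.1 applies.

The next theorem concerns all parameterizations that depend continuously on the data, in the sense of [23].

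**Theorem VI.2.** There are $c,\delta_0,T_1>0$ such that the following holds for $T\ge T_1$ and $0<\delta\le\delta_0$. Let $\mathsf{enc}:\mathcal Y\to\mathbb R^N$ be continuous for $\|\cdot\|_*$, and let $\mathsf{dec}$ be any map from $\mathbb R^N$ to functions on $[0,T]$. If $\mathsf{dec}(\mathsf{enc}(h))$ is uniformly within $\delta$ of $(x_h,u_h)$ for every $h\in\mathcal Y$, then
$$N\ge c\big(L\min\{T,L\}+\log T\big),\qquad L=\log(1/\delta).$$

Appendix F contains the proof. This is the same order as in Eq. (5).

## VII. Conclusions

Under Assumptions 1–4, a long optimal trajectory consists of two exponentially decaying transients and one analytically modulated oscillation, even when the period is unknown and drifts. A product of Bernstein and Fourier bases with an optimized phase captures this structure. It yields a consistent NLP of size polylogarithmic in the horizon, whereas additive approximants need linear size whenever the period varies.

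The analysis does not cover path constraints, such as the no-fly zone in [1], nor slow states driven by the control or motions with several independent phases. These extensions, a smaller node count, and a numerical evaluation remain open.

## Appendix A. Consequences of Dissipativity

Throughout the appendices $T$ is large. A *path* is a pair $(x,u)$ with $x$ Lipschitz and $u$ bounded and measurable. Its *defect* is $r=\dot x-f(x,u,t/T)$, and it is a *trajectory* if $r=0$. Along any path on an interval $I$, the chain rule gives
$$\int_IF\,dt=\int_I\bar F\,dt-\big[S(x(t),t/T)\big]_{\partial I}+\int_I\big(\tilde F+\varepsilon S_s+S_xr\big)dt. \tag{6}$$

The function $\tilde F$ is $C^2$ in $(x,u)$ and attains its minimum on $\Gamma_s$. Hence $\tilde F\le Cd^2$ on bounded sets. Minimality in $u$ gives $U^0=\kappa(Z^0,s)$, and $\tilde F_x=0$ is the adjoint equation. Therefore
$$\omega^0Z^0_\theta=\mathsf J\nabla H(Z^0,s).$$

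Write $A=f_x$ and $B=f_u$ along a path, and let $\Phi$ be the transition matrix of $A$. The Gramian on $[t_0,t_1]$ is
$$G=\int_{t_0}^{t_1}\Phi(t_1,t)BB^\top\Phi(t_1,t)^\top dt .$$
Along a frozen cycle the coefficients are analytic, so controllability makes $G$ positive definite on every unit interval. By compactness, this is uniform in $(\theta,s)$.

The adjoint equation and the condition $B^\top\lambda+F_u^\top=0$ determine $\lambda$ through $G^{-1}$. Consequently, $\Lambda^0$ is analytic, and it is the only costate of the cycle, even on a unit interval.

**Lemma A.1 (Correction).** Given $R'$ and $M$, there are $\ell_0,r_0,C>0$ with the following property for large $T$. Let a path on $I\subset[0,T]$, with $|I|\ge\ell_0$, be bounded by $R'$ and satisfy $\int_Id^2\le M$ and $\|r\|_\infty\le r_0$. Then $I$ splits into blocks with lengths in $[\ell_0,2\ell_0]$ on which $\|G^{-1}\|\le C$. Moreover, some trajectory agrees with $x$ at the ends of the blocks and differs from $(x,u)$ on each block $I'$ by at most $C\|r\|_{L^\infty(I')}$.

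*Proof.* We claim that there is an $\eta>0$ such that the Gramian is uniformly positive definite on every unit interval with $\int d^2\le\eta$, provided $r_0$ and $\varepsilon$ are small.

Otherwise, take a sequence of counterexamples with $\eta,r_0,\varepsilon\to0$. Along a subsequence, the slow times converge to some $s_*$, the states converge uniformly, and $d\to0$ almost everywhere. Since $X^0(\cdot,s_*)$ is an embedding, the limit state is $X^0(\theta(t),s_*)$, and the controls converge almost everywhere to $U^0(\theta(t),s_*)$. The dynamics then give $\dot\theta=\omega^0(s_*)$. Thus the Gramians converge to that of a cycle, a contradiction.

Take an integer $\ell_0>M/\eta$. Every block contains a unit interval with $\int d^2\le\eta$. Transition matrices and their inverses are bounded on blocks, so $\|G^{-1}\|\le C$.

On a block $[t_0,t_1]$, start at $x(t_0)$ and apply the control $u+B^\top\Phi(t_1,t)^\top p$, where $p\in\mathbb R^{m_x}$. By Gronwall's inequality, the new state stays within $C(\|p\|+\|r\|_\infty)$ of $x$. Its final value depends continuously on $p$ and equals
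$$x(t_1)+Gp+O(\|p\|^2+\|r\|_\infty).$$
For small $r_0$, Brouwer's theorem provides a $p$ with $\|p\|\le C\|r\|_\infty$ for which this value is $x(t_1)$. ∎

**Lemma A.2 (Connection).** Let $I=[t_0,t_1]\subset[0,T]$ have sufficiently large length $\ell$. Let two points lie within a sufficiently small distance $\eta$ of $X^0(\mathbb T,t_0/T)$ and $X^0(\mathbb T,t_1/T)$, respectively. Then a trajectory on $I$ joins them and satisfies
$$\int_I\tilde F\,dt\le C(\ell^{-1}+\eta^2).$$
Its state is within $C(\ell^{-1}+\eta)$ of $X^0(\tilde\vartheta(t),t/T)$, where $\dot{\tilde\vartheta}=\omega^0(t/T)+b$ and $b$ is a constant with $|b|\le\pi/\ell$.

*Proof.* Choose $b$ so that $\tilde\vartheta$ joins the phases of the nearest cycle points modulo $2\pi$. The path $(X^0,U^0)(\tilde\vartheta,t/T)$ has defect $bX^0_\theta+\varepsilon X_s^0=O(1/\ell)$. Match the endpoints by linear corrections of size $\eta$ on the first and last unit intervals, and apply Lemma A.1. The resulting trajectory has $d\le C(\ell^{-1}+\eta)$ on the first and last blocks, and $d\le C/\ell$ elsewhere. Now use $\tilde F\le Cd^2$. ∎

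**Lemma A.3 (Localization).**

(a) $J_T^*\le T\int_0^1\bar F\,ds+C$, and $\int_0^T\tilde F(x_T,u_T,t/T)\,dt\le C$.

(b) The solution is normal, and $z_T=(x_T,\lambda_T)$ solves Eq. (2) with $\|z_T\|\le C$.

(c) For every $\eta>0$ there is a $\tau_\eta$ such that, for large $T$, we have $\operatorname{dist}(z_T(t),Z^0(\mathbb T,t/T))\le\eta$ on $[\tau_\eta,T-\tau_\eta]$.

*Proof.* (a) Apply the two steering controls of Assumption 3 to the actual dynamics, forward from $x_0$ and backward from $x_1$. The resulting arcs end within $O(\varepsilon)$ of the cycles. Join them by Lemma A.2. Equation (6) bounds the cost of this admissible pair, which proves the first inequality. Applying Eq. (6) to $(x_T,u_T)$ proves the second.

(b) The solution is optimal for its own endpoints. The PMP gives a nonzero pair $(\lambda_0,\lambda)$, with $\lambda_0\in\{0,1\}$, such that $u_T$ minimizes $\lambda_0F+\lambda^\top f$ and
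$$\dot\lambda=-A^\top\lambda-\lambda_0F_x^\top,\qquad B^\top\lambda+\lambda_0F_u^\top=0 .$$
By (a), Lemma A.1 applies. On each block $[t_0,t_1]$, these equations give $\|B^\top\Phi(t_1,t)^\top\lambda(t_1)\|\le C\lambda_0$. The bound on $G^{-1}$ yields $\|\lambda\|\le C\lambda_0$ on the block. Hence $\lambda_0=1$ and $\lambda$ is bounded.

(c) Let $M$ bound $\int_0^Td^2$. Take a small $\eta'$ and put $\ell=M/\eta'^2$. Every interval of length $\ell$ contains a time at which $d\le\eta'$. For $t\in[2\ell,T-2\ell]$, choose such times $t_0\in[t-2\ell,t-\ell]$ and $t_1\in[t+\ell,t+2\ell]$. Optimality, Lemma A.2, and Eq. (6) give
$$\int_{t_0}^{t_1}\tilde F\,dt\le C(\eta'^2+\ell^{-1}+\varepsilon\ell).$$
Therefore $\int_t^{t+1}d^2\to0$ whenever $t\to\infty$ and $T-t\to\infty$.

If (c) failed along such a sequence, then by (b) a subsequence of $z_T(t+\cdot)$ would converge to a frozen extremal on $[0,1]$. Its state and control would lie on a cycle, but its initial point would not lie on the corresponding curve $Z^0(\mathbb T,s_*)$. This contradicts the uniqueness of the costate of the cycle. ∎

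## Appendix B. Two-Scale Solutions of the Extremal Equations

For fixed $s$, consider the variational equation along the cycle,
$$\dot\zeta=\mathsf J\nabla^2H(Z^0,s)\,\zeta,\qquad \dot\theta=\omega^0(s). \tag{7}$$
It has the periodic solution $\zeta_1=Z^0_\theta$. The quantity $\nabla H^\top\zeta$ is constant along every solution and vanishes on $\zeta_1$. Let $w=(\xi,v)$ denote the variation of $(x,u)$ induced by $\zeta$.

**Lemma B.1 (Floquet Structure).** A solution of Eq. (7) whose $w$ is always tangent to $\Gamma_s$ is a constant multiple of $\zeta_1$. The only Floquet multiplier of modulus one is 1. Its generalized eigenspace is spanned by $\zeta_1$ and a solution $\zeta_2$ such that $\zeta_2-t\zeta_1$ is periodic and $\nabla H^\top\zeta_2\ne0$.

*Proof.* The canonical change $\lambda\mapsto\lambda-S_x^\top$ replaces $F$ by $\tilde F$, up to a constant, and makes the costate of the cycle zero. Let $p$ be the variation of the new costate, and let $Q$ be the Hessian of $\tilde F$ in $(x,u)$. Equation (7) becomes
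$$\dot\xi=A\xi+Bv,\qquad (\dot p+A^\top p,\ B^\top p)=-Qw .$$
In these variables, $\zeta_1=(X^0_\theta,0)$ and $\nabla H^\top\zeta=\omega^0p^\top X^0_\theta$. By Assumption 2, $Q\ge0$ and its kernel is the tangent line of $\Gamma_s$. For complex solutions,
$$\frac d{dt}(p^*\xi)=-w^*Qw . \tag{8}$$

Suppose that $w=\alpha(t)(X^0_\theta,U^0_\theta)$. The state equation gives $\dot\alpha=0$. Also $\dot p=-A^\top p$ and $B^\top p=0$, so $p=0$ by controllability. This proves the first statement. By Eq. (8), any solution with periodic $p^*\xi$ is therefore a multiple of $\zeta_1$.

Let $\mathsf M$ be the monodromy matrix. An eigenvector with eigenvalue of modulus one gives a solution with periodic $p^*\xi$. Hence that eigenvalue is 1, and its eigenspace is spanned by $\zeta_1$.

The nonzero vector $\nabla H$ spans the left kernel of $\mathsf M-I$ and annihilates $\zeta_1$. Thus $\zeta_1$ lies in the range of $\mathsf M-I$, which produces $\zeta_2$. For this solution, $p^*\xi$ is a periodic function plus $t\,\nabla H^\top\zeta_2/\omega^0$. Since $\zeta_2$ is not a multiple of $\zeta_1$, we must have $\nabla H^\top\zeta_2\ne0$. Hence $\zeta_2$ is not in the range of $\mathsf M-I$, and the Jordan chain stops. ∎

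**Lemma B.2 (Two-Scale Solutions).** There are $\rho,a_0>0$ and a function $Y\in\mathcal B_{2\rho}$, independent of $T$, with the following properties. The function $Y$ satisfies $\nabla H(Z^0,s)^\top Y=\omega^0$, and $Y+\varpi t\zeta_1$ solves Eq. (7) for some $\varpi(s)$.

For large $T$ and $|a|\le a_0$, there are $Z=(X,\Lambda)(\theta,s;a)$ and $\omega(s;a)$ in $\mathcal B_\rho$, with uniformly bounded first and second derivatives in $a$, such that
$$\|(Z,\omega)-(Z^0,\omega^0)\|_\rho+\|Z_a-Y\|_\rho\le C(|a|+\varepsilon), \tag{9}$$
$$\|\omega Z_\theta+\varepsilon Z_s-\mathsf J\nabla H(Z,s)\|\le Ce^{-cT}\quad\text{on }\mathbb T\times[0,1]. \tag{10}$$
With $U=\kappa(Z,s)$, there are also $\Psi(\theta,s)$ and $\chi(s)$, uniformly bounded in $\mathcal B_\rho$, such that
$$|\omega\Psi_\theta+\varepsilon\Psi_s+\chi-F(X,U,s)|\le Ce^{-cT}\quad\text{on }\mathbb T\times[0,1]. \tag{11}$$

*Proof.* Let $K=\lfloor c_0T\rfloor$ and $D=\varepsilon\partial_sV_K$. By Lemma II.2, $D$ has norm at most $Cc_0$ on $\mathcal B_\rho$. We solve
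$$\omega Z_\theta+DZ-\mathsf J\nabla H(Z,s)-\beta\nabla H(Z,s)=0,\qquad \langle\Lambda^\top X_\theta\rangle=a,\qquad \langle (Z^0_\theta)^\top(Z-Z^0)\rangle=0. \tag{12}$$
The unknowns are $Z$, normed by $\|Z\|_\rho+\|Z_\theta\|_\rho$, and the scalar functions $\omega(s),\beta(s)\in\mathcal B_\rho$. If $D$ is omitted and $a=0$, then $(Z^0,\omega^0,0)$ is a solution, because $\langle S_xX^0_\theta\rangle=0$.

*Step 1) The linearization is invertible.* At this solution, with $D$ omitted, the derivative is
$$\mathcal L(\zeta,\varpi,b)=\Big(\omega^0\zeta_\theta-\mathsf J\nabla^2H\,\zeta+\varpi\zeta_1-b\nabla H,\ \ \langle\nabla H^\top\zeta\rangle/\omega^0,\ \ \langle\zeta_1^\top\zeta\rangle\Big).$$
Fix a real $s$, and suppose that the first component vanishes. Then $\omega^0\partial_\theta(\nabla H^\top\zeta)=b\|\nabla H\|^2$. Periodicity gives $b=0$. Thus $\nabla H^\top\zeta$ is constant, and $\zeta+\varpi t\zeta_1$ solves Eq. (7) and belongs to the generalized eigenspace of Lemma B.1.

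If the second component also vanishes, that lemma gives $\varpi=0$ and makes $\zeta$ a multiple of $\zeta_1$. If the third vanishes too, then $\zeta=0$.

Variation of constants reduces the inhomogeneous problem to a square linear system for $(\zeta(0,s),\varpi,b)$. Its matrix is holomorphic in $s$. We have just shown that it is nonsingular on $[0,1]$, so it is nonsingular nearby. For small $\rho$, variation of constants in the complex strip therefore gives a bounded inverse of $\mathcal L$ at both widths $\rho$ and $2\rho$. Define $(Y,\varpi,0)=\mathcal L^{-1}(0,1,0)$. The preceding computation gives the stated properties of $Y$.

*Step 2) Solution of Eq. (12).* Choose $c_0$ so small that $\|D\|\,\|\mathcal L^{-1}\|\le1/2$. The derivative of the full system at $(Z^0,\omega^0,0)$ then has a uniformly bounded inverse. The nonlinear terms are analytic on a fixed ball and do not depend on $T$.

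Since $Z^0,Y\in\mathcal B_{2\rho}$, Lemma II.2 gives $\|DZ^0\|_\rho+\|DY\|_\rho\le C\varepsilon$. Thus $(Z^0,\omega^0,0)$ solves Eq. (12) up to $O(|a|+\varepsilon)$. The contraction principle provides an exact solution at distance $O(|a|+\varepsilon)$, smooth in $a$ with uniform bounds. The vector $(Y,\varpi,0)$ solves the equation differentiated in $a$ up to $O(|a|+\varepsilon)$. This proves Eq. (9).

*Step 3) The residual is exponentially small.* By Eq. (12), the residual in Eq. (10) is
$$\mathcal R=\varepsilon\partial_s(Z-V_KZ)+\beta\nabla H(Z,s).$$
The first term is $O(e^{-cT})$ by Lemma II.2. To estimate $\beta$, pair the expression in Eq. (10) with $\mathsf J^\top Z_\theta=(-\Lambda_\theta,X_\theta)$ and average. The term $\omega Z_\theta$ contributes zero, and so
$$\langle(\mathsf J^\top Z_\theta)^\top\mathcal R\rangle=\varepsilon\frac d{ds}\langle\Lambda^\top X_\theta\rangle+\langle\partial_\theta[H(Z,s)]\rangle=0 .$$
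On the other hand,
$$\langle(\mathsf J^\top Z_\theta)^\top\nabla H(Z,s)\rangle=\langle\|\nabla H(Z^0,s)\|^2\rangle/\omega^0+O(|a|+\varepsilon)\ge c$$
for small $a_0$ and large $T$. Hence $\beta=O(e^{-cT})$ on $[0,1]$, which proves Eq. (10).

*Step 4) The cost state.* On pairs with $\langle\Psi\rangle=0$, the map $(\Psi,\chi)\mapsto\omega\Psi_\theta+\chi$ has a uniformly bounded inverse. For small $c_0$, a Neumann series solves $\omega\Psi_\theta+D\Psi+\chi=F(X,U,s)$. Lemma II.2 then gives Eq. (11). ∎

## Appendix C. Proof of Thm. IV.1

Normality was proved in Lemma A.3. The remaining proof has four steps.

*Step 1) Transverse expansion.* Let $\Pi(\theta,s)$ be the plane spanned by $Z^0_\theta$ and $Y$. Let $\Xi(t;\theta,s)$ be the transition matrix of Eq. (7), starting at phase $\theta$. By Lemmas B.1 and B.2, these planes are invariant, and the monodromy on the quotient by $\Pi$ has no eigenvalue of modulus one.

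Its stable and unstable subspaces depend continuously on $(\theta,s)$, which ranges over a compact set. The unstable component of a vector grows forward in time, and the stable component grows backward. Hence there is an $\ell\ge1$ such that, for all $v,\theta,s$,
$$\max_\pm\operatorname{dist}\big(\Xi(\pm\ell;\theta,s)v,\ \Pi(\theta\pm\omega^0(s)\ell,s)\big)\ge4\operatorname{dist}(v,\Pi(\theta,s)). \tag{13}$$

*Step 2) Decay of the distance to the two-scale solutions.* Reduce $a_0$ if necessary. By Eq. (9), the map $(\theta,a)\mapsto Z(\theta,s;a)$ embeds $\mathbb T\times[-a_0,a_0]$ as a surface $\Sigma_s$. This embedding is uniformly bi-Lipschitz, its second derivatives are uniformly bounded, and its tangent planes are within $O(|a|+\varepsilon)$ of $\Pi$. Thus, for small $\eta$, the nearest-point projection onto $\Sigma_s$ is well defined and uniformly Lipschitz within distance $\eta$ of $Z^0(\mathbb T,s)$.

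By Lemma A.3(c), we can project $z_T(t)$ for $t\in[\tau_\eta,T-\tau_\eta]$. Let $(\theta(t),a(t))$ be the coordinates of the projection, with $\theta$ lifted continuously, and let $\Delta(t)$ be the distance. Then $|a(t)|+\Delta(t)\le C(\eta+\varepsilon)$.

Fix $t$ and define
$$\hat z(t')=Z\Big(\theta(t)+\int_t^{t'}\omega(t''/T;a(t))\,dt'',\ t'/T;\ a(t)\Big)\in\Sigma_{t'/T}.$$
By Eq. (10), $\hat z$ solves Eq. (2) up to $O(e^{-cT})$. Gronwall's inequality gives
$$\|z_T(t')-\hat z(t')\|\le C(\Delta(t)+e^{-cT}),\qquad |t'-t|\le\ell . \tag{14}$$

The difference satisfies a linear equation with forcing $O(e^{-cT})$. Its coefficient matrix is within $O(\eta+\varepsilon)$ of that of Eq. (7), frozen at $s=t/T$. With $v=z_T(t)-\hat z(t)$, it follows that
$$z_T(t')-\hat z(t')=\Xi(t'-t;\theta(t),t/T)v+O\big((\eta+\varepsilon)\Delta(t)+e^{-cT}\big).$$
Up to an error of the same order, $\Delta(t')$ is the distance of this vector from $\Pi(\theta(t)+\omega^0(t/T)(t'-t),t/T)$. This uses the bounds on the tangent planes and second derivatives of $\Sigma_{t'/T}$.

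Fix $\eta$ sufficiently small. Equation (13) then yields
$$\Delta(t)\le\tfrac12\max_\pm\Delta(t\pm\ell)+Ce^{-cT},\qquad \tau_\eta+\ell\le t\le T-\tau_\eta-\ell .$$
Iterate this inequality until one end of the interval is reached. Since $\Theta_\mu\ge2e^{-\mu T/2}$, a small $\mu>0$ gives
$$\Delta(t)+e^{-cT}\le C\Theta_\mu(t). \tag{15}$$

*Step 3) Selection of one two-scale solution.* Project Eq. (14) onto $\Sigma_{t'/T}$ and use Eq. (15). For $|t'-t|\le1$,
$$|a(t')-a(t)|+\Big|\theta(t')-\theta(t)-\int_t^{t'}\omega(t''/T;a(t))\,dt''\Big|\le C\Theta_\mu(t).$$
Set $a_*=a(T/2)$ and
$$\vartheta(t)=\theta(T/2)+\int_{T/2}^t\omega(t'/T;a_*)\,dt' .$$
The sum of $\Theta_\mu$ over unit steps from $T/2$ to $t$ is at most $C\Theta_\mu(t)$. Summing first gives $|a(t)-a_*|\le C\Theta_\mu(t)$. Since $\omega$ is Lipschitz in $a$, summing again gives $|\theta(t)-\vartheta(t)|\le C\Theta_\mu(t)$.

Together with Eq. (15), this proves Eq. (4) on $[\tau_\eta,T-\tau_\eta]$, with $Z=Z(\cdot\,;a_*)$ and $U=\kappa(Z,s)$. On the two remaining intervals, which have fixed length, Eq. (4) follows from boundedness.

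*Step 4) Proof of Eq. (3).* By Eq. (9), it suffices to show that $|a_*|\le C\varepsilon$. Lemma A.3(c) already gives $a_*\to0$ as $T\to\infty$.

Let $w_Y$ be the variation of $(x,u)$ induced by $Y$, and let $q(\theta,s)$ be its distance from the tangent line of $\Gamma_s$. Lemma B.1 shows that $\langle q^2\rangle>0$ for every $s$. On $I=[T/4,3T/4]$, Eqs. (4) and (9) give
$$(x_T,u_T)=(X^0,U^0)(\vartheta,s)+a_*w_Y(\vartheta,s)+O(a_*^2+\varepsilon).$$
Hence $d\ge|a_*|q-C(a_*^2+\varepsilon)$, and so
$$\int_I\tilde F\,dt\ge cTa_*^2-C\varepsilon .$$

Lemma A.2 supplies a competing trajectory on $I$ with the same endpoints and $\int_I\tilde F\,dt\le C(\varepsilon+a_*^2)$. Each of the two states stays within $C(|a_*|+\varepsilon)$ of $X^0$ evaluated along its own phase. The speed of each phase is a function of $s$ that is bounded away from zero and bounded in $C^1$. One integration by parts therefore gives, for both trajectories,
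$$\varepsilon\int_IS_s\,dt=\int_{1/4}^{3/4}\langle S_s(X^0,s)\rangle\,ds+O(|a_*|+\varepsilon).$$
Optimality and Eq. (6) now imply $Ta_*^2\le C(\varepsilon+|a_*|)$. Thus $|a_*|\le C/T$. ∎

## Appendix D. Proof of Thm. V.1

*Step 1) A feasible point of nearly optimal cost.* On each end arc, use Lemma II.1 to approximate $\dot x_T$, $u_T$, and $F(x_T,u_T,t/T)$ by polynomials of degree $n^2-1$. Integrate the first and third to obtain $x$ and $y$. Since $\tau\le n$, all errors are at most $Ce^{-cn}$.

If the cruise arc is present, truncate the functions $X,U,\Psi,\omega,\chi$ of Lemma B.2, with $a=a_*$, at order $n$. Since $T>2n$, Eqs. (10) and (11) give $\|\mathcal R_C\|\le Ce^{-cn}$. The phase error is at most $CTe^{-cn}$. By Eq. (4), the approximant is within $CTe^{-cn}$ of $(x_T,u_T)$ on the cruise arc.

Add affine functions of this size to $x$ on the end arcs, so that $x$ is continuous and has the same boundary values as $x_T$. The residuals are now at most $\delta_P=CTe^{-cn}$ everywhere. The bounds $R+1$ hold for large $C_0$ and $T$. The objective is at most $J_T^*+CT^3e^{-cn}$. For large $C_0$, there is therefore a $\gamma_1\in(0,1/2]$ with
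$$J^*_{T,n}\le J_T^*+e^{-\gamma_1n}. \tag{16}$$

*Step 2) From the nodes to the whole horizon.* Take any feasible point. By Lemma II.3, its polynomials $x,u,X,U$ are bounded by $4(R+1)$ on their real domains.

If a trigonometric polynomial of degree $n$ in $\theta$ and $\varphi$ is bounded by $M$, then Taylor's formula and Bernstein's inequality give
$$\|p(\theta+i\eta_1,\varphi+i\eta_2)-p(\theta,\varphi)\|\le M\big(e^{n(|\eta_1|+|\eta_2|)}-1\big).$$
Hence, for a small fixed $c$, the functions $f(X,U,s)$ and $F(X,U,s)$ are uniformly bounded in $\mathcal B_{c/n}$. By Lemma II.1, $\mathcal R_C$ is within $e^{-n}$ of an element of $\mathcal W_N$ with $N\le Cn^2$. The same argument, with strip width $c/n^2$, puts $\mathcal R_E$ within $e^{-n}$ of a polynomial of degree at most $Cn^3$.

For large $\nu_0$, Lemma II.3 applies to these polynomials. Both residuals are therefore bounded everywhere by
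$$\delta'=4\delta_P+5e^{-n}.$$
By the chain rule, the path $(x,u)$ has defect at most $\delta'$. Also $|\dot y-F|\le\delta'$ on each arc, so $|\hat J-J(x,u)|\le T\delta'$.

*Step 3) Correction to an admissible pair.* Suppose that the objective $\mathcal O=\hat J+T^2\delta_P$ is at most $J_T^*+1$. Since $J_T^*\le CT$ and $J(x,u)\ge-CT$, we get $T^2\delta_P\le CT+T\delta'$. Thus $\delta'\le C/T$.

It follows that $J(x,u)\le J^*_T+C$. Lemma A.3(a) and Eq. (6) then give $\int_0^Td^2\le C$. Lemma A.1 provides a trajectory $(\tilde x,\tilde u)$ within $C\delta'$ of $(x,u)$ that has the same endpoints. It is admissible, so for large $T$
$$J_T^*\le J(\tilde x,\tilde u)\le\hat J+CT\delta'\le\mathcal O-\tfrac12T^2\delta_P+CTe^{-n}. \tag{17}$$

Equations (16) and (17) prove (a), with $\gamma=\gamma_1/2$. In case (b), they give
$$J(\tilde x,\tilde u)+\tfrac12T^2\delta_P\le J_T^*+\sigma+2e^{-\gamma_1n}.$$
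This proves the cost estimate. Since $J(\tilde x,\tilde u)\ge J_T^*$, it also gives $\delta_P\le2T^{-2}(\sigma+2e^{-\gamma_1n})$. Hence $C\delta'\le\sigma+e^{-\gamma n}$ for large $T$, which is the distance estimate. ∎

## Appendix E. Proof of Thm. VI.1

We use van der Corput's estimate [24, Chap. VIII]. If $\phi$ is smooth and real with $|\phi''|\ge k>0$ on an interval $I$, then
$$\Big|\int_Ig\,e^{i\phi}\Big|\le Ck^{-1/2}\Big(\sup_I|g|+\int_I|g'|\Big).$$

Choose $s_0\in(0,1)$ with $(\omega^0)'(s_0)\ne0$. Choose a component of $X^0$ that is nonconstant in $\theta$ at $s_0$, and write it as $\sum_k\hat X_k(s)e^{ik\theta}$. Take $s_1=s_0+2\sigma<1$ so close to $s_0$ that both $|(\omega^0)'|$ and $\sum_{k\ne0}|\hat X_k|^2$ are bounded below on $[s_0,s_1]$.

On $I=[s_0T,s_1T]$, set
$$y(t)=\sum_{k\ne0}\hat X_k(t/T)e^{ik\vartheta(t)},$$
and extend $y$ by zero. By Theorem IV.1, the chosen component of $x_T$ equals $\hat X_0(t/T)+y(t)+O(1/T)$ on $I$, and $|\ddot\vartheta|\ge c/T$ there. The functions $\hat X_k$ and $\hat X_k'$ decay exponentially in $|k|$. Applying van der Corput's estimate to each harmonic bounds the Fourier transform of $y$ by $C\sqrt T$.

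Let $\mathsf H$ be the Hankel operator on $L^2(0,\sigma T)$ with kernel $y(s_0T+t+t')$. It is a compression of convolution with $y$, composed with a reflection and a translation. Plancherel's theorem gives $\|\mathsf H\|^2\le CT$. Since the phase advances at a rate bounded above and below, the Hilbert–Schmidt norm satisfies $\|\mathsf H\|_{HS}^2\ge c_1T^2$.

Put $\delta_0=\sqrt{c_1}/(6\sigma)$. Approximate $\hat X_0$ within $\delta_0$ by a polynomial $p$ whose degree $n_0$ does not depend on $T$. Let $g$ be an exponential polynomial of order $N$ as in the theorem. Then $g(t)-p(t/T)$ is within $3\delta_0$ of $y$ on $I$. Its translates span a space of dimension at most $N+n_0+1$, so its Hankel operator has at most this rank.

By the Schmidt–Eckart–Young theorem, the squared Hilbert–Schmidt distance from $\mathsf H$ to an operator of rank $k$ is at least $\|\mathsf H\|^2_{HS}-k\|\mathsf H\|^2$. Therefore
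$$\tfrac14c_1T^2=(3\delta_0\sigma T)^2\ge c_1T^2-C(N+n_0+1)T .$$
Hence $N\ge cT$ for large $T$. ∎

## Appendix F. Proof of Thm. VI.2

We use the antipodal argument of [23]. Let $\mathcal S$ be a finite-dimensional space of real polynomials with $\dim\mathcal S>N$. By the Borsuk–Ulam theorem, some $h\in\mathcal S$ with $\|h\|_*=1/2$ satisfies $\mathsf{enc}(h)=\mathsf{enc}(-h)$. The optimal pairs $(x_\pm,u_\pm)$ for $\pm h$ then differ by at most $2\delta$. Their polar angles satisfy
$$\dot\alpha_\pm=1\pm h(x_\pm,t/T),\qquad \alpha_\pm(0)=0 .$$
We show that this is impossible for two choices of $\mathcal S$, so that $N$ is at least the dimension of each.

*Step 1) The term $\log T$.* Let $\mathcal S$ consist of the polynomials in $s$ of degree at most $k$. Then $\alpha_+-\alpha_-=2T\int_0^sh$. Since $2\delta<2$, this continuous difference never reaches $\pm\pi$. Thus $|\int_0^sh|\le\pi/(2T)$ on $[0,1]$.

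A polynomial of degree $k+1$ bounded by $M$ on $[0,1]$ has derivative at most $C^{k+1}M$ on $|s|\le2$. Hence $1/2\le C^{k+1}/T$. This fails for $k=\lfloor c\log T\rfloor$, with $c$ small and $T$ large. Therefore $N\ge c\log T$.

*Step 2) The term $L\min\{T,L\}$.* Let $\mathcal S$ be spanned by the polynomials $s^j\operatorname{Re}(x_1+ix_2)^l$, with $0\le j\le k$ and $0\le l\le k'$. We have $\|u_\pm\|=1\pm h(x_\pm,s)$, and $h$ is uniformly Lipschitz on the unit disc by Cauchy's estimate. Comparing the two solutions gives
$$|h(x_+(t),t/T)|\le C\delta,\qquad 0\le t\le T .$$

Since $\dot\alpha_+\ge1/2$, each point $x$ of the unit circle is visited in every time interval of length $4\pi$. Suppose that $2(k+1)\le T/(4\pi)$. Split $[0,1]$ into $2(k+1)$ equal intervals, and choose a visit to $x$ in every second one. We obtain slow times $s_0,\dots,s_k$ with
$$|s_i-s_j|\ge\frac{|i-j|}{2(k+1)},\qquad |h(x,s_j)|\le C\delta .$$
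For complex $|s|\le2$, Lagrange interpolation yields
$$|h(x,s)|\le C\delta\sum_{j=0}^k\frac{(6(k+1))^k}{j!\,(k-j)!}\le C^{k+1}\delta .$$

The coefficients of $\operatorname{Re}(x_1+ix_2)^l$ in $h(\cdot,s)$ are its Fourier cosine coefficients on the circle. They therefore obey the same bound, up to a factor of two. Each of these polynomials in $x$ is at most $4^l$ on the polydisc. Thus
$$\tfrac12=\|h\|_*\le C^{k+k'+1}\delta .$$
This fails for $k=\lfloor c\min\{T,L\}\rfloor$ and $k'=\lfloor cL\rfloor$, when $c$ and $\delta_0$ are small and $T$ is large. Hence $N\ge(k+1)(k'+1)\ge c^2L\min\{T,L\}$. Averaging the two lower bounds proves the theorem. ∎
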